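# Local Regularizer and Stability: A Short Proof of the Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability is a standard route to generalization bounds. Zhang, Qu, Metaxas and Chen (2020) used it to argue that Locally Regularized Stochastic Gradient Descent (LRSGD) improves on SGD, and they stated their main stability theorem in two forms. We give a short, self-contained proof of the first form. It yields a smaller exponent and needs neither a warm-up phase nor a bounded loss. A one-dimensional example shows that our rate is optimal. The same example shows that the second form is false as stated, and we determine exactly the polynomial training lengths for which it holds.

## 1 Introduction

A learning algorithm generalizes when its output barely depends on any one training sample (Bousquet and Elisseeff 2002). Hardt, Recht, and Singer (2016) applied this principle to SGD on bounded, smooth, non-convex losses. With $n$ samples and $T$ steps of size proportional to $1/t$, they obtained stability of order $T^{a/(1+a)}/n$. Here $a$ measures step size against curvature.

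Zhang et al. (2020) studied LRSGD, in which every round runs an inner SGD loop on a proximal subproblem (Rockafellar 1976). We mark their theorem numbers with the letter Z. Their main result concerns the variant LRSGD-R, which has a parameter $\theta\le 1/4$. With $q_0=(1-\theta)a$ and a loss bounded by $B$, its two forms are

$$\epsilon=O\Big(\tfrac1n\,T^{\frac{q_0}{1+q_0}}B^{\frac1{1+q_0}}\Big)\quad\text{after an SGD warm-up (Theorem Z4.3)},\tag{1}$$

$$\epsilon=\widetilde O\big(T^{q_0}/n^{1+q_0}\big)\quad\text{for all }T>n\text{ (Theorem Z4.4)}.\tag{2}$$

Their introduction highlights the second form. Its analogue for SGD appears as Theorem Z3.6 and again in Zhang et al. (2022).

The proof outlined in Zhang et al. (2020) bounds the divergence in one round through strong convexity of the subproblem. It builds on the method of Hardt, Recht, and Singer, which conditions on a burn-in event and then solves a recursion for two runs on different datasets. To remove $B$, Zhang et al. (2022) add a recursion over conditional expectations at a sequence of hitting times. We ask *how much of this is needed, and what the true rate is.*

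Two observations suffice. First, a round of LRSGD-R is a weighted sum of gradient steps whose total weight has mean $\mu<1-\theta$. Second, the dataset can be switched one round at a time, so that only one perturbation has to be followed. The proof uses no strong convexity, no burn-in event and no hitting times. Our results are as follows, with $q=\mu a<q_0$.

1. LRSGD-R has stability $O(T^{q/(1+q)}/n)$, even for unbounded losses (Theorem 4.3). The same theorem gives (1) at full strength (Corollary 4.4).
2. This rate is optimal (Theorem 4.6). **Consequently (2) is false as stated, and no proof of it can exist.** For $T=\lceil n^\beta\rceil$ it holds exactly when $\beta$ reaches an explicit threshold (Corollary 4.7).
3. The argument also gives the exact rate for SGD (Theorem 3.2) and the stability theorem for the variant LRSGD-C (Theorem 4.11).

The split into early and late rounds is due to Hardt, Recht, and Singer (2016). Switching one step at a time is the classical hybrid, or Lindeberg, argument. It underlies perturbation bounds for Markov chains (Rudolf and Schweizer 2018), which Zhu et al. (2023) applied to SGD. Amplifying a perturbation by negative curvature is the mechanism of the weaker lower bound $\Omega(T^a/n^{1+a})$ of Zhang et al. (2022). The supplement of Zhang et al. (2020) was not available to us, so our comparison of proofs rests on the outline in their main text.

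**Outline.** Section 2 fixes the setting. Sections 3 and 4 state the results for SGD and LRSGD. Complete proofs are in the supplemental material below, and they rely on none of the cited results.

## 2 Preliminaries

Let $f(w;z)$ be the loss of a parameter $w\in\mathbb R^d$ on a sample $z$. Let $R_S$ be its average over a training set $S$ of size $n$.

**Condition 2.1 (C2.1).** For every $z$, the gradient of $f(\cdot;z)$ is $\ell$-Lipschitz and has norm at most $G$, and $|f(\cdot;z)|\le B$. We allow $B=\infty$.

**Condition 2.2 (C2.2).** For some $0<\delta\le\ell$ and every $z$, the function $f(\cdot;z)+\frac\delta2\|\cdot\|^2$ is convex.

We use C2.2 only through its consequence

$$\langle x-y,\nabla R_S(x)-\nabla R_S(y)\rangle\ge-\delta\|x-y\|^2.\tag{3}$$

Fix $c>0$ and put

$$\kappa=\frac\delta\ell,\qquad a=c\kappa,\qquad \alpha_t=\frac{c}{t\ell},\qquad \lambda_t=\frac1{\alpha_t},\qquad \bar B=\min\Big\{B,\frac{G^2}{\ell}\Big\}.$$

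Remark 4.9 discusses the choice of $\lambda_t$. A stochastic gradient $g$ is the average of $\nabla f$ over a mini-batch of $b$ uniformly drawn indices. Different batches are independent.

**SGD.** Round $t$ sets $w_t=w_{t-1}-\alpha_tg(w_{t-1})$.

**LRSGD.** Round $t$ starts from $x^0=w_{t-1}$, computes

$$x^k=x^{k-1}-\eta_t^k\big[g_k(x^{k-1})+\lambda_t(x^{k-1}-x^0)\big],\qquad k=1,\dots,M_t,\tag{4}$$

and returns $w_t=x^{M_t}$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $c,\kappa,b$ and the parameters $\theta,\gamma$ of Definition 4.1.

## 3 Stability of SGD

**Definition 3.1 (Uniform stability).** Let $S_1,S_2$ differ in one sample. Let $v_T,w_T$ be the outputs on $S_1,S_2$, with the same initial point and the same random choices. The stability of the algorithm is

$$\epsilon=\sup_{S_1,S_2,z}\mathbb E\,|f(v_T;z)-f(w_T;z)|.$$

The following theorem is the baseline for Section 4.

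**Theorem 3.2 (Exact rate for SGD).** *Under C2.1 and C2.2,*

$$\epsilon^{\rm SGD}\lesssim \bar B\,T^{a/(1+a)}/n.$$

*There is a loss satisfying both conditions for which SGD started at $0$ has $\epsilon^{\rm SGD}\gtrsim\bar B\min\{1,T^{a/(1+a)}/n\}$ for all $n$ and $T$.*

**Remark 3.3.** The rate of Hardt, Recht, and Singer is therefore optimal, and it does not require a bounded loss. At $T=2n$ it has order $n^{-1/(1+a)}$. Theorem Z3.6 and Theorem 6 of Zhang et al. (2022, arXiv version) both assert $O(\log n/n)$ there, so neither holds as stated.

## 4 Stability of LRSGD

### LRSGD-R: A Short Upper Bound

**Definition 4.1 (LRSGD-R).** Given $\theta,\gamma\in(0,1]$, take $\eta_t^k=\theta/\lambda_t$ in (4). Draw the $M_t$ independently of each other and of the batches, with $\Pr(M_t=k)=\gamma(1-\gamma)^{k-1}$ for $k\ge1$. Put

$$\mu=\mathbb E\big[1-(1-\theta)^{M_t}\big]=\frac{\theta}{\theta+\gamma-\theta\gamma}\le1,\qquad q=\mu a.$$

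The *standard parameters*, those of Zhang et al. (2020), are $\theta\le1/4$ and $\gamma=\frac{\log(1/(1-\theta))}{\log(1/\theta)}$.

**Remark 4.2.** SGD is the case $\theta=\gamma=1$, where $q=a$. For the standard parameters, $q<q_0$. Indeed, $\mu<1-\theta$ is equivalent to $\gamma>\theta^2/(1-\theta)^2$, and

$$\gamma\ge\frac{\theta^2}{\theta\log(1/\theta)}\ge e\theta^2>\frac{16}{9}\theta^2\ge\frac{\theta^2}{(1-\theta)^2}.$$

**Theorem 4.3 (Stability of LRSGD-R).** *Assume C2.1 and C2.2, and let $1\le\tau\le T$ be an integer. Run SGD for at most $\tau$ rounds, possibly none, and then LRSGD-R until round $T$. Then*

$$\epsilon\lesssim\frac{\bar B}{n}\Big(\tau+\big(T/\tau\big)^q\Big).$$

*In particular, the choice $\tau=\lceil T^{q/(1+q)}\rceil$ shows that LRSGD-R alone has $\epsilon\lesssim\bar B\,T^{q/(1+q)}/n$.*

**Corollary 4.4 (Theorem Z4.3).** *Take the standard parameters and a warm-up of*

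$$t_0=\big(2(1-\theta)cG^2/\ell\big)^{1/(1+q_0)}\,T^{q_0/(1+q_0)}$$

*rounds. Then (1) holds with a constant independent of $n$, $T$ and $B$.*

**Remark 4.5.** The idea of the proof fits in one line. Round $s$ reads the replaced sample with probability $O(1/n)$. This moves the iterate by $O(1/s)$, and later rounds amplify the change by $O((T/s)^q)$. For a fixed bounded loss, summing over $s$ gives

$$\epsilon=O\Big(\frac1n\sum_{s\le T}\min\Big\{1,\frac{T^q}{s^{1+q}}\Big\}\Big)=O\Big(\frac{T^{q/(1+q)}}n\Big).$$

Supplement A carries this out, allowing also for a warm-up and an unbounded loss.

### LRSGD-R: A Matching Lower Bound

**Theorem 4.6.** *Fix $c,\ell,\delta,G,B$. There is a $C^2$ loss on $\mathbb R$ satisfying C2.1 and C2.2 such that, for all $n$ and $T$, LRSGD-R started at $0$ has*

$$\epsilon\gtrsim\bar B\min\big\{1,\;T^{q/(1+q)}/n\big\}.$$

**Corollary 4.7 (Range of validity of Theorem Z4.4).** *Take the standard parameters. The bound (2) fails at $T=2n$. For $T=\lceil n^\beta\rceil$ with $\beta>1$, it holds for all losses satisfying C2.1 and C2.2 if and only if*

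$$\beta\ge\beta^*:=\frac{q_0}{q_0-q/(1+q)}.$$

**Remark 4.8.** The qualitative conclusion of Zhang et al. (2020) survives. At the same $c$ and the same number of rounds, LRSGD-R has a strictly smaller worst-case exponent than SGD. For $a=1$ and $\theta=1/4$, the exponent of $T$ is $0.5$ for SGD, about $0.429$ in (1), and about $0.381$ in Theorems 4.3 and 4.6. In this case $\beta^*\approx2.03$.

The exponent of LRSGD-R is exactly that of SGD with $c$ replaced by $\mu c$. Yuan, Ying, and Sayed (2016) found a similar rescaling of the step size for momentum.

**Remark 4.9.** Zhang et al. (2020) print $\lambda_t=ct\ell$. They also treat $1/\lambda_t$ as the counterpart of the step size $c/(t\ell)$, and their exponents increase with $c$. We therefore read the schedule as $\lambda_t=t\ell/c$. The two readings agree at $c=1$.

For $c\ge1$ the printed schedule only shortens the LRSGD steps, and our upper bounds hold for it with the same proofs. The bound (2) fails under either reading, because Theorem 4.6 also applies with $1/c$ in place of $c$.

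### LRSGD-C: The Same Argument

**Definition 4.10 (LRSGD-C).** Take $\eta_t^k=1/((\lambda_t-\delta)k)$ in (4), with any deterministic $M_t\ge1$.

**Theorem 4.11 (Stability of LRSGD-C).** *Assume C2.1 and C2.2, and let $\tau$ be an integer with $3c\le\tau\le T$. Run SGD for $\tau$ rounds and then LRSGD-C until round $T$. Then, uniformly in the $M_t$,*

$$\epsilon\lesssim\frac{\bar B}{n}\Big(\tau+(T/\tau)^a\Big).$$

**Remark 4.12.** The warm-up in Theorem Z4.9 is a constant multiple of $T^{a/(1+a)}$, so it lies in $[3c,T]$ for large $T$. Also $\bar B\le B^{1/(1+a)}(G^2/\ell)^{a/(1+a)}$. We thus recover the bound $O(T^{a/(1+a)}B^{1/(1+a)}/n)$ of that theorem.

## 5 Conclusion

The worst-case stability of LRSGD-R has order $\bar B\,T^{q/(1+q)}/n$ whenever $T^{q/(1+q)}\le n$. The local regularizer affects the exponent only through the mean weight $\mu$ of a round. This proves and sharpens Theorem Z4.3, and it supplies the correct $B$-free replacement for Theorem Z4.4. We have not examined the convergence lemmas or the experiments of Zhang et al. (2020).

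## Supplemental Material

### A Upper Bound for LRSGD-R

**Units.** A gradient step of size $1/\ell$ lowers $f(\cdot;z)$ by at least $\|\nabla f\|^2/(2\ell)$, so $\|\nabla f\|^2\le4\ell B$. We may therefore decrease $G$ so that $G^2/\ell\le4\bar B$. Measure $w$ in units of $G/\ell$ and $f$ in units of $G^2/\ell$. Then

$$G=\ell=1,\qquad\delta=\kappa,\qquad\alpha_t=c/t,$$

and it suffices to prove $\mathbb E\|v_T-w_T\|\lesssim(\tau+(T/\tau)^q)/n$.

For LRSGD-R, (4) reads $x^k-x^0=(1-\theta)(x^{k-1}-x^0)-\theta\alpha_tg_k(x^{k-1})$. Hence

$$x^k=x^0-\alpha\sum_{j=1}^k\omega_{kj}\,g_j(x^{j-1}),\qquad\omega_{kj}\ge0,\qquad Y_k:=\sum_{j=1}^k\omega_{kj}\le1,\tag{5}$$

with $\alpha=c/t$, $\omega_{kj}=\theta(1-\theta)^{k-j}$ and $\mathbb EY_{M_t}=\mu$. An SGD round has the same form with $M_t=Y_1=1$.

**Lemma A.1 (One round).** *Consider a round of the form (5), with deterministic weights and a length $M$ independent of the batches. It moves every point by at most $\alpha$. If $\alpha\le1/2$, two copies on the same data, started at fixed points $x^0$ and $y^0$, satisfy*

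$$\mathbb E\|x^M-y^M\|\le\big(1+\kappa\alpha\,\mathbb EY_M+12\alpha^2\big)\|x^0-y^0\|.$$

*Proof.* The first claim follows from $\|g_j\|\le1$. For the second, assume $x^0\ne y^0$ and put

$$\Delta^k=\frac{x^k-y^k}{\|x^0-y^0\|},\qquad e_j=\frac{g_j(x^{j-1})-g_j(y^{j-1})}{\|x^0-y^0\|}.$$

Then $\Delta^k=\Delta^0-\alpha\sum_j\omega_{kj}e_j$ and $\|e_j\|\le\|\Delta^{j-1}\|$. By induction, $\|e_k\|\le2$ and $\|\Delta^k-\Delta^0\|\le2\alpha$.

Batch $j$ is independent of $(x^{j-1},y^{j-1})$, so (3) gives

$$\mathbb E\langle\Delta^{j-1},e_j\rangle\ge-\kappa(1+2\alpha)^2\ge-\kappa-6\alpha.$$

Replacing $\Delta^{j-1}$ by $\Delta^0$ costs at most $4\alpha$. Expanding the square and using the independence of $M$, we get

$$\mathbb E\|\Delta^M\|^2\le1+2\alpha(\kappa+10\alpha)\,\mathbb EY_M+4\alpha^2\le1+2\kappa\alpha\,\mathbb EY_M+24\alpha^2.$$

Now use $\|\Delta^M\|\le(1+\|\Delta^M\|^2)/2$. ∎

**Proof of Theorem 4.3.** For $0\le s\le T$, let *run $s$* use $S_2$ in rounds $1,\dots,s$ and $S_1$ afterwards. All runs share their random choices. Let $d_s(t)$ be the expected distance between runs $s-1$ and $s$ after round $t$. Runs $0$ and $T$ output $v_T$ and $w_T$, so

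$$\mathbb E\|v_T-w_T\|\le\sum_{s=1}^Td_s(T).$$

Runs $s-1$ and $s$ agree before round $s$. They agree forever unless round $s$ reads the replaced sample, which has probability at most $p=b/(\gamma n)$ by a union bound. After round $s$ they use the same data. The two parts of Lemma A.1 therefore give

$$d_s(t)\le d_s(t-1)+2cp/t\qquad(t\ge s),\tag{6}$$

$$d_s(t)\le d_s(t-1)\exp\big(a_t/t+12c^2/t^2\big)\qquad(t>\max\{s,2c\}).\tag{7}$$

Here $d_s(s-1)=0$, and $a_t=a$ for $t\le\tau$, while $a_t=q$ for $t>\tau$.

Let $s\le u\le T$. Apply (6) to round $s$ and to any later rounds $t\le2c$, and apply (7) to the remaining rounds up to $u$. Since $\sum t^{-2}$ converges,

$$n\,d_s(u)\lesssim\frac1s\Big(\frac us\Big)^q\max\Big\{1,\frac\tau s\Big\}^{a-q}.\tag{8}$$

*Late rounds, $s>\tau$.* Taking $u=T$ in (8) gives

$$n\sum_{s>\tau}d_s(T)\lesssim\sum_{s>\tau}\frac{T^q}{s^{1+q}}\lesssim(T/\tau)^q.$$

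*Early rounds, $s\le\tau$.* The right side of (8) equals $\tau^{-1}(u/\tau)^q(\tau/s)^{1+a}$. Take

$$u=\max\big\{s,\lfloor T(s/\tau)^{(1+a)/q}\rfloor\big\}.$$

That right side is then at most $1$ if $u=s$, and at most $(T/\tau)^q/\tau$ otherwise. By (6), the rounds after $u$ add at most $2cp\log(T/u)$ to $d_s$, and $\log(T/u)\le\log2+\frac{1+a}q\log(\tau/s)$. Thus

$$n\,d_s(T)\lesssim1+\frac{(T/\tau)^q}{\tau}+\log\frac\tau s.$$

Sum over $s\le\tau$, using $\sum_{s\le\tau}\log(\tau/s)=\log(\tau^\tau/\tau!)\le\tau$. The total is $\lesssim\tau+(T/\tau)^q$. ∎

**Proof of Corollary 4.4.** Return to the original units and take $\tau=\min\{T,\lceil t_0\rceil\}$. Since $q<q_0$,

$$\tau+(T/\tau)^q\le t_0+2+(T/t_0)^{q_0}=O\big(T^{q_0/(1+q_0)}\big).$$

Finally, $\bar B\le B^{1/(1+q_0)}(G^2/\ell)^{q_0/(1+q_0)}$. ∎

### B Lower Bound

**Proof of Theorem 4.6.** We first work with $G=\ell=1$ and rescale at the end.

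*The loss.* Let $h$ be the odd function whose derivative on $[0,\infty)$ interpolates linearly between the values

$$\kappa,\ \kappa,\ 0,\ 0,\ -\tfrac34\kappa,\ 0\qquad\text{at}\qquad0,\ \tfrac12,\ 1,\ c+1,\ c+2,\ c+3,$$

and vanishes afterwards. Then $h$ is $C^1$, is supported in $[-c-3,c+3]$, and has $|h'|\le\kappa$. Moreover $0\le h\le1$ on $[0,\infty)$, and

$$h(x)\ge\kappa\min\{x,\tfrac12\}\qquad(0\le x\le c+1).\tag{9}$$

Define

$$f(w;z)=-\int_0^{w+z}h(x)\,dx,\qquad z\in\{0,\tfrac12\}.$$

This loss satisfies C2.1 and C2.2 with $G=\ell=1$, $\delta=\kappa$ and $|f|\le c+3$. Let $S_1=(0,\dots,0)$ and $S_2=(\frac12,0,\dots,0)$. Since $h(0)=0$, the run on $S_1$ stays at $0$.

*The run on $S_2$.* By (5) and induction, the inner iterates of round $t$ lie in $[w_{t-1},w_{t-1}+c]$. In particular, $w_t$ is nonnegative and nondecreasing.

Suppose $w_{t-1}\le\frac12$. By (9), every value of $h$ used in round $t$ is at least $\kappa w_{t-1}$, and it is at least $\kappa/2$ on the sample $\frac12$. The last batch has weight $\theta$ in (5). Hence

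$$w_t\ge\Big(1+\frac{aY_{M_t}}t\Big)w_{t-1},\tag{10}$$

$$w_t\ge\frac{\theta a}{2bt}\quad\text{if the last batch of round }t\text{ contains the sample }\tfrac12.\tag{11}$$

Let $m=\lceil T^{q/(1+q)}\rceil\le T$. Let $E$ be the event that the last batch of some round $t\le m$ contains the sample $\frac12$. Then

$$\Pr(E)\ge1-(1-1/n)^m\ge\tfrac12\min\{1,m/n\}.$$

If $w_T\le\frac12$, then (10) and (11) apply in every round. So on $E$,

$$w_T\ge\min\Big\{\frac12,\frac{\theta a\,\Pi}{2bm}\Big\},\qquad\text{where }\Pi=\prod_{t=m+1}^T\Big(1+\frac{aY_{M_t}}t\Big).$$

The factors of $\Pi$ are independent, and $1/(1+x)\le1-x+x^2$ for $x\ge0$. Therefore

$$\mathbb E[1/\Pi]\le\prod_{t=m+1}^T\Big(1-\frac qt+\frac{a^2}{t^2}\Big)\le e^{a^2}\Big(\frac{m+1}{T+1}\Big)^q\le\frac Cm,$$

with $C=2^{1+2q}e^{a^2}$. The last step uses $m+1\le2m$ and $m^{1+q}\le2^{1+q}T^q$.

By Markov's inequality, $\Pi\ge m/(2C)$ with probability at least $\frac12$. This event is independent of $E$. With probability at least $\frac14\min\{1,m/n\}$ we thus have $w_T\ge\rho:=\min\{\frac12,\frac{\theta a}{4bC}\}$, and then

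$$f(v_T;0)-f(w_T;0)=\int_0^{w_T}h(x)\,dx\ge\kappa\rho^2/2.$$

This proves $\epsilon\gtrsim\min\{1,m/n\}$.

*Rescaling.* For general constants use the loss $\ell r^2f(w/r;z)$, where $r^2=\bar B/((c+3)\ell)$. It satisfies C2.1 and C2.2 with the prescribed $\ell,\delta,G,B$. The iterates are multiplied by $r$, and the loss differences by $\bar B/(c+3)$. ∎

**Proof of Theorem 3.2.** Take $\theta=\gamma=1$ in Theorems 4.3 and 4.6. ∎

**Proof of Corollary 4.7.** At $T=2n$, (2) asserts $\widetilde O(1/n)$. Theorem 4.6 gives $\Omega(n^{-1/(1+q)})$ for one fixed loss, so (2) fails.

At $T=\lceil n^\beta\rceil$, (2) asserts $\widetilde O(n^{(\beta-1)q_0-1})$, and Theorem 4.3 gives $O(n^{\beta q/(1+q)-1})$. The second exponent is at most the first exactly when $\beta\ge\beta^*$. This proves (2) in that range.

Now let $\beta<\beta^*$. Since $q<q_0$, we have $\beta^*<1+1/q_0<1+1/q$, so $\beta q/(1+q)<1$. Theorem 4.6 then gives $\Omega(n^{\beta q/(1+q)-1})$, which exceeds (2) by a positive power of $n$. ∎

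### C Upper Bound for LRSGD-C

**Proof of Theorem 4.11.** Use the units of Supplement A. For $t>\tau\ge3c$ put

$$\alpha=\frac1{\lambda_t-\kappa}=\frac c{t-a}.$$

Then $\alpha\le\frac12$ and $\alpha=c/t+O(t^{-2})$. Equation (4) becomes

$$x^k-x^0=\Big(1-\frac{t}{(t-a)k}\Big)(x^{k-1}-x^0)-\frac\alpha k\,g_k(x^{k-1}).$$

The first term vanishes for $k=1$, and its coefficient lies in $[0,1-1/k]$ for $k\ge2$. By induction the round has the form (5), so Lemma A.1 applies.

Now repeat the proof of Theorem 4.3 with $q=a$. Inequality (7) holds with a larger constant in front of $t^{-2}$. For $s\le\tau$, round $s$ is an SGD round, so (6) holds with $p=b/n$ and a larger constant. For $s>\tau$, that proof uses (6) only to obtain $d_s(s)\lesssim1/(sn)$, which we check directly.

Run round $s$ from a common point on $S_1$ and $S_2$. Let $r_k$ be the expected distance after $k$ inner steps. The replaced sample makes up a fraction $1/n$ of each batch in expectation, so (5) gives

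$$r_0=0,\qquad r_k\le\alpha\max_{j<k}\big(r_j+2/n\big).$$

Since $\alpha\le\frac12$, induction gives $r_k\le4\alpha/n\lesssim1/(sn)$ for every $k$. ∎
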